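\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\bA}{\bar A}
\newcommand{\bK}{\bar K}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\len}{\operatorname{len}}

\title{Zero Forcing Bounds on the Sparsest Static Stabilizing Feedback for Self-Damped Systems with Dedicated Actuators and Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many static feedback links are needed to stabilize a structured system with $n$ states. The system is self-damped and has a dedicated input and output at each state. One feedback pattern must serve every realization, while the gains may depend on the realization. For an arbitrary state digraph with zero forcing number $Z$, we prove that the minimum number of links lies between $Z$ and $\min\{Z^2,\sqrt{nZ}\}\,2^{O(\sqrt{\log n})}$. The same pattern achieves any decay rate. Thus $n^{o(1)}$ links suffice exactly when $Z=n^{o(1)}$, and $n^{1-\Omega(1)}$ links suffice exactly when $Z\le n^{1-\Omega(1)}$. For forests and square grids the minimum equals $Z$ up to a factor $2^{O(\sqrt{\log n})}$.
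\end{abstract}

\begin{IEEEkeywords}
Linear structured systems, Static output feedback, Sparsest feedback selection, Zero forcing.
\end{IEEEkeywords}

\section{Introduction}
In a large control system each connection from a sensor to an actuator has to be built, often before the numerical parameters of the plant are known. One therefore wants to tell from the digraph of the plant how few connections are enough.

The usual criterion is the absence of fixed modes \cite{WD}, which has a graph theoretic characterization \cite{PSS}. Under this criterion, inputs, outputs and links are optimized jointly in \cite{PKA}. Moothedath, Chaporkar and Belur \cite{MCB} find a sparsest pattern in linear time for structurally cyclic systems with dedicated inputs and outputs, a class that includes the self-damped systems. The criterion, however, guarantees only a \emph{dynamic} compensator. The constant feedback matrix in its definition may be unable to stabilize anything. For example, one link removes all fixed modes of a chain of $n$ integrators, but a constant gain on that link gives the polynomial $s^n+k$.

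Much less is known about constant gains. Necessary conditions and sufficient conditions for a pattern to contain a Hurwitz matrix are given in \cite{Bel}. Sparse gains are computed by local optimization in \cite{LFJ,KP}, and static output feedback stabilization is NP-hard \cite{Lof}. With dedicated inputs and outputs, $n$ diagonal links always stabilize, and exact pole placement needs $n$ links by a parameter count. We know of no published characterization of the digraphs for which stabilization needs far fewer.

This paper gives such a characterization for self-damped systems, when the pattern has to work for every realization. Let $\sigma$ be the minimum number of static links and $Z$ the zero forcing number of the state digraph. Our main result, Theorem~\ref{th:main}, is
\[
Z\le\sigma\le\min\{Z^2,\sqrt{nZ}\}\;2^{O(\sqrt{\log n})}.
\]
The lower bound is the known obstruction to strong structural controllability \cite{MZC}, and $Z$ is also the exact number of links needed by dynamic compensators. Our contribution is the upper bound. It shows that whenever dynamic feedback can be polynomially sparser than the diagonal pattern, so can static feedback.

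Section~\ref{sec:prob} states the problem and the known results that we use. Section~\ref{sec:chain} proves a bound for chains of integrators by means of parametric shortest paths. Section~\ref{sec:main} treats arbitrary digraphs, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prob}
\subsection{Problem Formulation}
Consider $\dot x=Ax+Bu$, $y=Cx$, $u=Ky$, with $n\ge2$ states. The structure $\bA$ is specified by a digraph $\D(\bA)$ on the states, whose edges $(u,w)$ have $u\neq w$.

\begin{assume}\label{as}
Inputs and outputs are dedicated, $B=C=I_n$, and the system is self-damped. A \emph{realization} of $\bA$ is a real matrix $A$ with arbitrary diagonal such that, for $u\ne w$, $A_{wu}\neq0$ exactly when $(u,w)$ is an edge.
\end{assume}

A pattern $\bK\in\{0,\star\}^{n\times n}$ has $\|\bK\|_0$ free entries, called \emph{links}. It is \emph{stabilizing} if for every realization $A$ some real $K$ supported on $\bK$ makes $A+K$ Hurwitz. Since $A+\alpha I$ is also a realization, such a pattern achieves every decay rate $\alpha$.

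\begin{prob}\label{prob}
Given $\bA$, determine the least value $\sigma(\bA)$ of $\|\bK\|_0$ over stabilizing patterns.
\end{prob}

\subsection{Preliminaries}
Logarithms are to base 2, and all implied constants are absolute.

Colour some states black. A black state with exactly one white out-neighbour \emph{forces} that neighbour to become black. A \emph{zero forcing set} eventually makes all states black, and $Z$ is the least size of such a set \cite{AIM}.

Fix a set of size $Z$ and a sequence of forces. The forcing edges partition the states into $Z$ \emph{forcing paths}. Write $\pi(w)$ for the predecessor of $w$ on its path. Number the states in the order in which they force, with those that never force placed last. Whenever $\pi(w)$ exists,
\begin{equation}\label{eq:order}
\pi(w)<w,\quad\text{and}\quad \pi(w)\le u\ \text{ for every edge }(u,w).
\end{equation}

\begin{prop}[cf.\ \cite{MZC}]\label{pr:low}
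$\sigma(\bA)\ge Z$.
\end{prop}
\begin{proof}
Suppose the actuated states do not form a zero forcing set, and let $F\neq\emptyset$ be the set of states that stay white. No state outside $F$ has exactly one out-neighbour in $F$. Hence some realization has $\sum_{w\in F}A_{wu}=0$ for all $u$, where for $u\in F$ we use the free diagonal entry. The indicator vector of $F$ is then a left null vector of $A+K$ for all gains.
\end{proof}

\begin{prop}[\cite{Kur}]\label{pr:kurtz}
If $\tau_0,\dots,\tau_n>0$ and $\tau_k^2>4\tau_{k-1}\tau_{k+1}$ for $0<k<n$, then all roots of $\sum_k\tau_kz^k$ are real and negative.
\end{prop}

\begin{prop}[Bene\v s network \cite{Ben}]\label{pr:benes}
For each power of two $q\ge2$, there is an acyclic digraph with $q$ inputs, $q$ outputs and $O(q\log q)$ nodes and arcs in which every bijection from inputs to outputs is realized by disjoint paths.
\end{prop}

\section{Parametric Shortest Paths and Sparse Feedback for Chains}\label{sec:chain}
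A \emph{diagram} is an acyclic multigraph with a source and a sink, in which every arc has a nonnegative integer length and a real cost. In this section a path runs from the source to the sink unless stated otherwise, and $\len$ denotes its length.

\begin{defn}
A diagram is an \emph{$N$-counter} if its set of path lengths is $\{0,\dots,N-1\}$ and the least cost of a path of length $k$ is a strictly convex function of $k$.
\end{defn}

The convexity condition says that for each $k$ there is a \emph{price} $t$ at which all minimizers of $\mathrm{cost}-t\len$ have length $k$. We use two elementary facts repeatedly. First, on a finite set and for large $\Gamma$, minimizing $\Gamma\Psi+\Psi'$ means minimizing $\Psi$ and breaking ties by $\Psi'$. Second, for integers $\delta$ and $0\le\Lambda<N$,
\begin{equation}\label{eq:basic}
\tfrac N2\delta^2+\delta\big(\Lambda-\tfrac{N-1}2\big)\ge0,
\end{equation}
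with equality only if $\delta=0$.

Diagrams with superpolynomially many parametric optima are due to Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}; see also \cite{GR}, and \cite{HY} for the relation to Newton polygons. We borrow their idea of carrying a sum of digits along the path. Stabilization requires two further properties: no length may be skipped, and one path must pass through all the integrators. Lemma~\ref{lem:counter} gives the first, and Lemmas~\ref{lem:share} and~\ref{lem:chain} give the second.

Put $b_i=2\cdot3^i$, $L_m=b_0b_1\cdots b_m$ and $L_{-1}=L_{-2}=1$.

\begin{lem}\label{lem:counter}
For $m\ge1$ there is an $L_m$-counter whose arc set $E_m$ has size $2^{O(m)}$ and splits into $3^m$ layers, with every path taking one arc from each layer in order.
\end{lem}
\begin{proof}
Consider positions $a=0,\dots,3^m-1$. Position $0$ has level $0$ and sign $\epsilon_0=1$. Position $a=3^{m-i}u$ with $3\nmid u$ has level $i$ and the sign $\epsilon_a=\pm1$ congruent to $u$ modulo~3. A \emph{word} assigns $d_a\in\{0,\dots,b_i-1\}$ to each position $a$ of level $i$. Let $X_a=\sum_{a'<a}\epsilon_{a'}d_{a'}$. A word is \emph{admissible} if
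\begin{itemize}
\item entries of the same level are congruent modulo $300$, and
\item $|X_a|\le b_i$ at each position of level $i$ and sign $+1$.
\end{itemize}
Admissible words are the paths of a layered diagram with $2^{O(m)}$ arcs. An interior node records $a$, $X_a$ and the $m+1$ residues, and an arc records $d_a$. Any sum of functions of $(a,X_a,d_a)$ is a path cost on this diagram.

Give an arc of level $i$ the length $\lambda_id_a$, where $\lambda_i=L_{i-2}$. The number of positions of level $i$, multiplied by $\lambda_i$, is $L_{i-1}$. Hence all paths are shorter than $L_m$.

Fix $k=\sum_ik_iL_{i-1}$ with $0\le k_i<b_i$. The word with entry $k_i$ throughout level $i$ has length $k$. It is admissible: at a position of level $i$ and sign $+1$, the earlier entries of levels $\ge i$ cancel in pairs, and each level $j<i$ contributes $0$ or $k_j$ to $X_a$.

Let $W_i$ be the set of admissible words that agree with this word on all levels $\ge i$. We construct costs $\Psi_i$, independent of $k$, such that the minimizers of $\Psi_i-k_i\len$ on $W_{i+1}$ are exactly $W_i$. For large $\Gamma$, the cost $\sum_i\Gamma^i\Psi_i$ and the prices $\sum_i\Gamma^ik_i$ then prove the lemma.

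Take $\Psi_0=d_0^2/2$. For $i\ge1$, the positions of level below $i$ are $p_g=3^{m-i+1}g$, $0\le g<3^{i-1}$. Those of level $i$ are $q_g=p_g+3^{m-i}$ and $q'_g=p_g+2\cdot3^{m-i}$. Let $\mu_g=\epsilon_{p_g}\lambda_j$, where $j$ is the level of $p_g$, and let $\mu_{3^{i-1}}=0$. With $N=L_{i-1}$ and $\theta=1-1/N$, define
\[
\Psi_i=\frac{\lambda_i}2\sum_a(d_a^2-\theta d_a)+\sum_g(\mu_g-\mu_{g+1})X_{q_g}d_{q_g}.
\]
Here and below $a$ ranges over level $i$.

Take a word in $W_{i+1}$. Put $\delta_a=d_a-k_i$, and let $\Lambda<N$ be the length contributed by the levels below $i$. The levels above $i$ cancel in $X_{q_g}$, so summation by parts gives
\begin{gather*}
\sum_g(\mu_g-\mu_{g+1})X_{q_g}=\Lambda+\Delta,\\
\Delta=\sum_g\mu_{g+1}(\delta_{q_g}-\delta_{q'_g}).
\end{gather*}
Up to a constant, $\Psi_i-k_i\len$ therefore equals
$\Phi=\sum_a(\lambda_i\delta_a^2/2+\beta_a\delta_a)$, where
\begin{align*}
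\beta_{q_g}&=-\theta\lambda_i/2+(\mu_g-\mu_{g+1})X_{q_g}+k_i\mu_{g+1},\\
\beta_{q'_g}&=-\theta\lambda_i/2-k_i\mu_{g+1}.
\end{align*}
Since $|\mu_g|\le\lambda_{i-1}$ and $\lambda_{i-1}b_i\le9\lambda_i$, we have $|\beta_a|\le28\lambda_i$. Also $\sum_a\beta_a=\Lambda+\Delta-(N-1)/2$.

It remains to show that $\Phi>0$ unless all $\delta_a$ vanish. If all $|\delta_a|>56$, every term of $\Phi$ is positive. Otherwise one of the $\delta_a$ has a value $\delta$ with $|\delta|\le56$. Write $\delta_a=\delta+f_a$, so that each $f_a$ is a multiple of $300$ and $|\Delta|\le\lambda_i\sum_a|f_a|$. Then
\begin{align*}
&\Phi-\Big[\tfrac N2\delta^2+\delta\big(\Lambda-\tfrac{N-1}2\big)\Big]\\
&\qquad=\delta\Delta+\sum_af_a\big(\lambda_if_a/2+\lambda_i\delta+\beta_a\big)\\
&\qquad\ge\lambda_i\sum_a|f_a|\big(|f_a|/2-140\big).
\end{align*}
By \eqref{eq:basic}, $\Phi>0$ unless $\delta$ and all $f_a$ are zero.
\end{proof}

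An arc of length $\ell$ will use up $\ell$ integrators, and the arcs of this counter are together much longer than any one path. To reverse this imbalance, we let many copies of the counter share their arcs. The copies are kept apart by strictly convex directions, as in the constructions of Behrend \cite{Beh} and Hesse \cite{Hes}.

Take the counter of Lemma~\ref{lem:counter}, and write $L=L_m$, $E=E_m$ and $J=3^m$. Let $\ell(e)$ be the length of arc $e$. For integers $D\ge1$ and $R\ge JD^2$, put
\[
Q=33R^2D,\qquad P=QR^2D.
\]
Identify the \emph{routes} $i=0,\dots,P-1$ with the triples $(h,y,j)\in\mathbb Z_Q\times\mathbb Z_R^2\times\{1,\dots,D\}$, in such a way that $h=i\bmod Q$. \emph{Module $m$} consists of the following parts.
\begin{itemize}
\item A left chain of unit arcs leaves the source, and a right chain enters the sink. Left tap $i$ is the node at distance $iL/2$ from the source. Right tap $i$ is at the same distance from the sink.
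\item For each $(h,y,e)\in\mathbb Z_Q\times\mathbb Z_R^2\times E$ there is a \emph{segment}, a chain of $\ell(e)$ unit arcs. This makes $P|E|/D$ segments. For $e$ in layer $a\in\{1,\dots,J\}$, route $(h,y,j)$ uses segment $(h,y+a(j,j^2),e)$ as its copy of $e$.
\item Each route has \emph{jumps}, which are arcs of length zero. \emph{Entry} jumps lead from its left tap to its copies of first-layer arcs. \emph{Internal} jumps join its copies of consecutive arcs. \emph{Exit} jumps lead from its copies of last-layer arcs to its right tap. Jumps enter a segment at its start and leave at its end.
\end{itemize}

\begin{lem}\label{lem:share}
The jumps can be given costs that make the module a $PL$-counter.
\end{lem}
\begin{proof}
Consider a path whose jumps belong to routes $i=i_0,i_1,\dots,i_J=i'$. It projects to a path $e_1,\dots,e_J$ of the counter, of some length $\Lambda<L$. Its own length is $(i+i')L/2+\Lambda<PL$. All its routes are congruent modulo $Q$.

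Suppose $i=i'$. Comparing the first and last segments gives
$\sum_{a=1}^{J-1}(j_a,j_a^2)\equiv(J-1)(j,j^2)\pmod R$.
Since $R\ge JD^2$, this is an equality of integers. It implies $\sum_a(j_a-j)^2=0$. A segment and a direction determine a route, so all $i_a$ equal $i$.

Let $\theta=1-1/L$. Define a cost $\Psi$ by charging $i\ell(e)$ to each jump of route $i$ into a copy of $e$, and a further $L(i^2-\theta i)/4$ to each of its entry and exit jumps. Fix a route $v$ and put $\delta=i-v$, $\delta'=i'-v$. Up to a constant, $\Psi-v\len$ equals
\[
\tfrac L4(\delta^2-\theta\delta)+\tfrac L4(\delta'^2-\theta\delta')+\sum_{a=1}^J(i_{a-1}-v)\ell(e_a).
\]
If $i=i'$, this is \eqref{eq:basic} with $N=L$. If $i\ne i'$, then $\max(|\delta|,|\delta'|)\ge Q/2$, and the expression is at least $L(Q^2/32-P)>0$.

The minimizers are therefore exactly the paths of route $v$. These are the paths of the counter, lengthened by $vL$. Break ties with the costs and prices of the counter, charging the cost of $e$ to the jumps into its copies.
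\end{proof}

A \emph{chain counter of size $n$} is an $(n+1)$-counter on nodes $0,\dots,n$, with source $0$ and sink $n$, whose arcs are the unit arcs $(j-1,j)$ and some forward jumps. Shifting costs by a node potential changes all path costs equally, so we may assume that unit arcs cost zero.

\begin{lem}\label{lem:chain}
For each $M\ge1$ there is $P=2^{O(M)}$ such that, for $0\le m\le M$, some chain counter $\C_m$ has $2^{O(M)}$ jumps and size $n_m\in[PL_m,4PL_m]$.
\end{lem}
\begin{proof}
Use $D=8\cdot9^M\sum_{j=1}^M|E_j|$ and $R=3^MD^2$ for all modules $1,\dots,M$. Put $w_m=P(L_0+\dots+L_m)/2$. For $1\le j\le M$,
\begin{equation}\label{eq:room}
w_{j-1}\ge\frac{PL_j}{4\cdot3^j}>3^jL_j.
\end{equation}
Starting from a single node $\C_{-1}$, we build $\C_m$ of size $n_m=n_{m-1}+2w_m$, which lies in the stated range. We maintain the property that no jump ends at the nodes $0,\dots,w_m$.

\emph{Construction.} Write $w=w_m$. Place $w$ \emph{outer} unit arcs before $\C_{m-1}$ and $w$ after it. Install modules $j=1,\dots,m$, using these as left and right chains and moving the taps of module $j$ inward by $w-w_j$. The paths of module $j$ then have the lengths in $[2(w-w_j),2(w-w_{j-1}))$.

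Lay out all segments in layer order along the start of $\C_{m-1}$, each preceded by a \emph{spacer} of $3^mL_m+1$ unit arcs. There are at most $P/(8\cdot9^M)$ segments, and each occupies at most $2\cdot3^mL_m$ arcs together with its spacer. By \eqref{eq:room} they fit within the first $w_{m-1}$ arcs, where no old jump ends.

For each remaining length $k\in[2w-2P,2w)$, add a \emph{direct} jump of cost $k^2$ from node $\lceil k/2\rceil$ to node $n_m-\lfloor k/2\rfloor$. In all we have added $2^{O(M)}$ jumps, none ending at $0,\dots,w$.

\emph{Proper paths.} Call a path \emph{proper} if it is a path of one module, or uses a direct jump, or uses no new jump. These families cover consecutive intervals of lengths from $0$ to $n_m$. On each interval their least cost is strictly convex.

By changing the costs of its own jumps, we can add any affine function of the length to a module or to the direct family. Doing so from right to left, with sufficiently negative slopes, makes the least cost $c(k)$ of a proper path strictly convex on all of $[0,n_m]$.

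\emph{Improper paths.} Define a second cost $\Omega$ as follows. An outer arc costs $-1$. A jump of module $j$ into a copy of $e$ costs $L_j-\ell(e)\ge1$. An exit jump of module $j$ costs $-3^jL_j$. All other arcs, including the old jumps, cost zero. Proper paths have $\Omega=-\min(\len,2w)$. We claim that improper paths have $\Omega>-\min(\len,2w)$.

Let an improper path have $o$ outer arcs, so that $o\le\min(\len,2w)$. If it has no new exit jump, it has a new entry or internal jump, and $\Omega\ge1-o$.

Otherwise it has exactly one new exit jump, say of module $j$, and $\Omega\ge-o-3^jL_j$. That jump skips at least $w_{j-1}$ outer arcs, so $\Omega>-2w$ by \eqref{eq:room}. The path uses no old jump, because old jumps end beyond all segments. If it also avoided the spacers, it would be a path of module $j$. It therefore traverses a whole spacer, and $\len>o+3^jL_j\ge-\Omega$. This proves the claim.

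Add $\Gamma\Omega$ to the cost, with $\Gamma$ large. The least cost at length $k$ becomes $c(k)-\Gamma\min(k,2w)$, which is strictly convex.
\end{proof}

Let $S_n$ be the state matrix of a chain of $n$ integrators, with ones on the subdiagonal and zeros elsewhere.

\begin{theorem}\label{th:chain}
There is a constant $c$ such that, for all $n\ge1$, $S_n+K$ is Hurwitz for some $K$ with at most $\rho(n)=2^{c\sqrt{\log n}}$ nonzero entries.
\end{theorem}
\begin{proof}
First suppose that there is a chain counter of size $n$ with $p$ jumps. Weight each arc by $\varepsilon^{\mathrm{cost}}$, and each path by the product of its arc weights. Let $\tau_k$ be the total weight of the paths of length $k$. Strict convexity gives $\tau_k^2/(\tau_{k-1}\tau_{k+1})\to\infty$ as $\varepsilon\to0^+$. By Proposition~\ref{pr:kurtz}, $\sum_k\tau_ks^{n-k}$ is Hurwitz for small $\varepsilon$.

Let $g(a,a')$ be the total weight of the paths from $a$ to $a'$ that use only jumps, with $g(a,a)=1$. For $1\le i,j\le n$ put
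\[
F_{ji}=g(i,j-1),\quad \xi_j=g(0,j-1),\quad \zeta_i=g(i,n).
\]
Then $F$ is strictly lower triangular, and $\tau_k=\zeta^{\top}F^{k-1}\xi$ for $k\ge1$. Hence $F-\xi\zeta^{\top}/\tau_0$ has characteristic polynomial $\sum_k\tau_ks^{n-k}/\tau_0$. Its difference from $S_n$ is confined to $p+1$ rows and $p+1$ columns, so it has at most $(p+1)^2$ nonzero entries.

For general $n\ge2$, take the least $M\ge1$ with $L_M\ge n$. Then $M=O(\sqrt{\log n})$. Since $n_{m+1}/n_m\le8\cdot3^M$, the greedy algorithm writes $n$ as a sum of $2^{O(M)}$ terms from $\{1,n_0,\dots,n_M\}$. Stabilize the corresponding diagonal blocks of $S_n$ separately, using one link for a block of size $1$. The closed loop is block triangular and hence Hurwitz. The case $n=1$ is trivial.
\end{proof}

Some growth of $\rho$ is necessary. Every minor of $sI-S_n$ is a monomial or zero, so $k$ links produce at most $2^k$ monomials, whereas a Hurwitz polynomial has $n+1$. For chain counters the exponent $\sqrt{\log n}$ is optimal, by Gusfield's bound $p^{O(\log p)}$ on the number of parametric optima of a diagram with $p$ nodes (see \cite{GR}).

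\section{Sparse Static Feedback for Problem~\ref{prob}}\label{sec:main}
Theorem~\ref{th:chain} cannot simply be applied to each forcing path. The other edges create shortcuts between the paths, and at high gain these shortcuts dominate. We instead cut the system into pieces. By the classical root locus principle, a high-gain loop sends some poles to infinity and the rest to the zeros of the loop. Each piece presents one integrator chain at a time, and its next chain appears only in the zero dynamics of the previous one. We combine chains of different pieces and stabilize them in rounds, on separated time scales.

Fix an integer $r=2^{O(\sqrt{\log n})}$ with $r\ge2\rho(n)+1$ and $e^{r/2}>3n^3$. Call a list of positive integers \emph{rich} if it can be ordered so that each term $\ell$ is followed by terms of total at least $r(\ell-1)$.

\begin{lem}\label{lem:rich}
Let $\ell_1,\dots,\ell_q$ be rich, with sum $\nu\le n$. Then some $K_0$ with at most $q+r$ nonzero entries makes $\det(\diag(s^{\ell_b})-K_0)$ Hurwitz.
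\end{lem}
\begin{proof}
Stabilize $S_\nu$ by Theorem~\ref{th:chain}. Cut the chain before each actuated state and after each sensed state. This gives at most $r$ intervals, which we regard as bins. Place the terms in the bins, in the order given by richness. When $\ell$ is to be placed, the total free room exceeds $r(\ell-1)$, so some bin can take it.

The chain is thus divided into runs of lengths $\ell_b$. Each link, and each of the $q-1$ edges between runs, goes from the end of a run to the start of a run. Let $K_0$ collect these gains. The characteristic polynomial is then $\det(\diag(s^{\ell_b})-K_0)$.
\end{proof}

Set aside an initial part of the order \eqref{eq:order}. As long as at least $y+Z$ states remain, a \emph{piece} of size $y$ can be cut off as follows.

\noindent Step~1: Discard the first remaining state of each forcing path.

\noindent Step~2: Remove the $y$ smallest remaining states. They form the piece $U$.

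The piece meets each forcing path in a subpath, possibly empty. The first states of these subpaths are its \emph{inputs} $\mathcal I$, and the last states are its \emph{outputs} $\mathcal J$. Thus $|\mathcal I|=|\mathcal J|\le Z$. Let $A_U$ be the principal submatrix of a realization, and let $G_U(s)$ be the $\mathcal J\times\mathcal I$ submatrix of $(sI-A_U)^{-1}$.

\begin{lem}\label{lem:piece}
No edge leads from a piece to a later piece. For every realization, $\det(sI-A_U)\det G_U(s)$ is a nonzero constant.
\end{lem}
\begin{proof}
Let $u\in U$ and let $w$ lie in a later piece. Since $w$ survived the next Step~1, $\pi(w)$ exists and still remained after $U$ was removed. So $\pi(w)>u$, and $(u,w)$ is not an edge by \eqref{eq:order}.

By Jacobi's identity, the product equals, up to sign, the minor of $sI-A_U$ with rows $U\setminus\mathcal I$ and columns $U\setminus\mathcal J$. Pair row $w$ with column $\pi(w)$. By \eqref{eq:order} this submatrix is triangular, with diagonal entries $-A_{w,\pi(w)}\neq0$.
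\end{proof}

The same minor, taken for the whole system, shows that closing each forcing path into a loop leaves no fixed mode. By \cite{WD}, $Z$ links therefore suffice for dynamic stabilization. The uncontrollable mode in Proposition~\ref{pr:low} shows that fewer do not.

The \emph{order} of a rational function is its relative degree. Apply Gaussian elimination to $G_U$, always pivoting on an entry of least order. The pivots have orders $1\le\ell_1\le\ell_2\le\cdots$, and these sum to $|U|$ by Lemma~\ref{lem:piece}. We call the $j$th pivot, together with its input and output, the $j$th \emph{block} of $U$, and $\ell_j$ its \emph{length}. The blocks depend on the realization.

We may designate one piece as a \emph{pool}. All its states count as both inputs and outputs. Its transfer matrix is $I/s+O(s^{-2})$, as are the Schur complements obtained by diagonal pivots. Its blocks are its states, each of length $1$, and Lemma~\ref{lem:piece} holds for it as well.

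\begin{defn}
A \emph{schedule} assigns an integer \emph{round} to each block. The rounds must increase strictly along the blocks of each piece other than the pool, and the lengths in each nonempty round must be rich.
\end{defn}

\begin{lem}\label{lem:round}
Suppose a realization has a schedule with $\beta$ blocks and $T$ nonempty rounds. Then $\bigoplus_UA_U$ is stabilized by a static feedback from outputs to inputs with at most $\beta+rT$ nonzero gains.
\end{lem}
\begin{proof}
Number the rounds $1,\dots,T$. Let $G=\bigoplus_UG_U$, with rows and columns indexed by blocks. Let $G^{(t)}$ be its Schur complement after eliminating the rounds before $t$. Let $\chi_t$ be $\prod_U\det(sI-A_U)$ times the product of the eliminated pivots. For a gain $K$ on the remaining blocks, put
\[
p_t(s;K)=\chi_t(s)\det\big(I-G^{(t)}(s)K\big).
\]
This is a linear combination of minors of $G$, multiplied by $\prod_U\det(sI-A_U)$. By Jacobi's identity it is a polynomial. Since $G^{(t)}$ is strictly proper, its degree is the total length of the rounds $\ge t$.

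Now $p_1$ is the closed-loop characteristic polynomial, and $p_{T+1}$ is a nonzero constant. We argue by downward induction. Suppose $p_{t+1}(s;K')$ has no root with $\operatorname{Re}s\ge0$. Partition $G^{(t)}$ into round $t$ (index 1) and the later rounds (index 2), and put
\begin{align*}
\hat G&=G_{11}+G_{12}K'(I-G_{22}K')^{-1}G_{21},\\
f&=\chi_t\det(I-G_{22}K').
\end{align*}
The Schur determinant formula gives
\begin{gather*}
p_t(s;K_1\oplus K')=f\det(I-\hat GK_1),\\
f\det\hat G=p_{t+1}(s;K').
\end{gather*}

Let the pivots of round $t$ be $\gamma_bs^{-\ell_b}(1+O(1/s))$. Outside the pool they lie in different pieces. By the choice of pivots, row $b$ of $G_{12}$ has order at least $\ell_b$. Also $G_{21}$ is strictly proper. Therefore
\[
\diag(s^{\ell_b}/\gamma_b)\,\hat G(s)=I+O(1/s).
\]
Take $K_0$ from Lemma~\ref{lem:rich}. It is invertible, since a Hurwitz polynomial does not vanish at $0$. Put $W=\diag(\omega^{\ell_b}/\gamma_b)$ and $K_1=K_0W$, and let $\omega\to\infty$.

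At $s=\omega z$, the function $\det(I-\hat GK_1)=\det(I-W\hat GK_0)$ tends to $\det(I-\diag(z^{-\ell_b})K_0)$, locally uniformly for $z\ne0$. By Hurwitz's theorem, $p_t$ has $\sum_b\ell_b$ roots of magnitude $\Theta(\omega)$ in the open left half-plane.

At fixed $s$, the polynomial $p_t/\det W$ tends to $\det(-K_0)\,p_{t+1}(s;K')$. So a further $\deg p_{t+1}$ roots tend to those of $p_{t+1}$. This accounts for all roots, and $p_t$ is Hurwitz for large $\omega$.
\end{proof}

The support of this feedback depends on the realization. To obtain one pattern, we build a programmable switchboard from the states that were set aside.

\begin{lem}\label{lem:pattern}
There is a constant $c_0$ with the following property. Let $q\ge2$ be a power of two. Set aside the first $c_0q\log q$ states and cut pieces from the rest, leaving at most $q$ further states outside the pieces. If every realization has a schedule with $\beta+rT\le q$, then $\sigma(\bA)=O(q\log q)$.
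\end{lem}
\begin{proof}
Let $A'$ be the principal submatrix on the union of the pieces, and let $K$ be the gain from Lemma~\ref{lem:round}. Let $\Delta$ be diagonal, equal to $\delta^i$ on the $i$th piece. By Lemma~\ref{lem:piece}, $\Delta^{-1}A'\Delta\to\bigoplus_UA_U$ as $\delta\to0$. So for small $\delta>0$, the matrix $K^*=\Delta K\Delta^{-1}$ makes $A'+K^*$ Hurwitz. It has at most $q$ nonzero entries, and these lie in a fixed set of at most $q$ rows and $q$ columns.

One acyclic linear circuit of size $O(q\log q)$ computes every such matrix, for suitable arc weights. List the nonzero entries column by column in $q$ slots. A Bene\v s network sends each signal to the first slot of its column. A line of arcs between consecutive slots, with weights $0$ or $1$, copies the signal along that column. Each slot is then multiplied by its entry. A second Bene\v s network sorts the slots by rows, a second line adds up each row, and a third network delivers the sums. Unused arcs get weight zero.

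Choose $c_0$ so that the states set aside can serve as the nodes of this circuit. Let $X$ be the set of all states outside the pieces. We have obtained $K^*=V(I-N)^{-1}V'$, where $N$ is a nilpotent $X\times X$ matrix and $V,N,V'$ have fixed supports of size $O(q\log q)$. Apply the feedback
\[
K_\gamma=\begin{pmatrix}0&\gamma V\\ \gamma V'&\gamma^2(N-I)\end{pmatrix},
\]
whose second block row and column belong to $X$.

As $\gamma\to\infty$, $\gamma^{-2}(A+K_\gamma)\to0\oplus(N-I)$. So $|X|$ eigenvalues are asymptotic to $-\gamma^2$. By the Schur formula,
\[
\gamma^{-2|X|}\det(sI-A-K_\gamma)\to\det(sI-A'-K^*),
\]
so the other eigenvalues tend to those of $A'+K^*$. Hence $A+K_\gamma$ is Hurwitz for large $\gamma$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\bA$ satisfy Assumption~\ref{as}, and let $Z$ be the zero forcing number of $\D(\bA)$. Then
\[
Z\le\sigma(\bA)\le\min\{Z^2,\sqrt{nZ}\}\;2^{O(\sqrt{\log n})}.
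\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{pr:low}. For the upper bounds we apply Lemma~\ref{lem:pattern} to two ways of cutting.

\emph{i) The bound with $Z^2$.} Put
\[
\lambda=\lceil\log n\rceil,\quad T_0=3Z\lambda,\quad h=4rT_0(\lambda+1).
\]
Let $q$ be the least power of two with $q\ge7hZ+rT_0$. Then $q=O(rZ^2\log^2n)$. Let $n'=n-c_0q\log q$. If $n'<2hZ$, the diagonal pattern already has $O(q\log q)$ links.

Otherwise take the largest integer $a^*$ with $h(2^{a^*}+Z)\le n'$. Then $0\le a^*\le\lambda$, $2^{a^*}>Z/2$ and $n'<4h2^{a^*}$. Cut $4rT_0$ pieces of each size $2^a$, $0\le a\le a^*$. Then keep cutting the largest of these sizes that is possible, until at most $Z$ states remain. This adds at most $4h$ pieces of size $2^{a^*}$ and at most one of each smaller size. There are thus at most $6h$ pieces, $6hZ$ blocks and $7hZ$ further states outside the pieces.

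Fix a realization. For each piece of size $2^a$, choose an integer offset $o$ with $|o|\le(a^*-a)Z$, uniformly and independently. Assign its $j$th block to round $o+j$. At most $T_0$ rounds are possible.

Let $a\ge1$, and let $t$ be a round that a piece of size $2^a$ could use. For a piece of size $2^{a-1}$, the offset $t-j$ is allowed for every $1\le j\le Z$. Each of its blocks therefore falls in round $t$ with probability at least $1/T_0$. In units of $2^{a-1}$, the length that this piece contributes to round $t$ lies in $[0,1]$ and has mean at least $1/T_0$. This holds however its size is divided among its blocks.

The sum over the pieces of size $2^{a-1}$ has mean at least $4r$. By the Chernoff bound, it is below $2r$ with probability at most $e^{-r/2}$. There are at most $\lambda T_0\le3n^3$ pairs $(a,t)$. So for some choice of offsets, the pieces of size $2^{a-1}$ contribute length at least $r2^a$ for every such pair.

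Order each round by decreasing piece size. A block from a piece of size $2^a$ has length at most $2^a$. If $a\ge1$, it is followed by total length at least $r2^a$. If $a=0$, its length is $1$. Every nonempty round is thus rich, and Lemma~\ref{lem:pattern} applies.

\emph{ii) The bound with $\sqrt{nZ}$.} Put
\[
y=\lceil\sqrt{nZ}\,\rceil,\qquad y_0=\sum_{i=1}^Z\lceil ry/i\rceil.
\]
Let $q$ be the least power of two with $q\ge y_0+4y+rZ$. Then $q=O(ry\log n)$. If $n<c_0q\log q+y_0+Z$, use the diagonal pattern.

Otherwise cut a pool of size $y_0$, and then as many pieces of size $y$ as possible. There are at most $n/y\le y/Z$ of these. Hence there are at most $y_0+y$ blocks and at most $4y$ further states outside the pieces.

Assign the $i$th block from the end of each piece of size $y$ to round $Z+1-i$. Since block lengths are nondecreasing and sum to $y$, that block has length at most $y/i$. Adding $\lceil ry/i\rceil$ pool blocks makes the round rich, and Lemma~\ref{lem:pattern} applies again.
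\end{proof}

\begin{cor}
For any family of systems satisfying Assumption~\ref{as}, $\sigma=n^{o(1)}$ if and only if $Z=n^{o(1)}$. Likewise, $\sigma\le n^{1-\Omega(1)}$ if and only if $Z\le n^{1-\Omega(1)}$.
\end{cor}

When there are no shortcuts between the paths, the dependence on $Z$ is linear.

\begin{theorem}\label{th:tree}
Let Assumption~\ref{as} hold. Suppose the states are partitioned into $\kappa$ directed paths and have real heights $\eta$, with $\eta(w)=\eta(u)+1$ on path edges $(u,w)$ and $\eta(w)<\eta(u)+1$ on all other edges. Then $\sigma(\bA)\le\kappa\rho(n)$. In particular,
\[
Z\le\sigma(\bA)\le Z\rho(n)
\]
if the underlying undirected graph of $\D(\bA)$ is a forest, or if $\D(\bA)$ is the bidirected $\sqrt n\times\sqrt n$ grid.
\end{theorem}
\begin{proof}
Let $\Delta=\diag(\omega^{-\eta(v)})$. As $\omega\to\infty$, $\omega^{-1}\Delta^{-1}A\Delta$ tends to the matrix $A_0$ of path edges. This matrix is diagonally similar to a direct sum of $\kappa$ integrator chains. By Theorem~\ref{th:chain}, $A_0+K$ is Hurwitz for some $K$ on a fixed pattern with at most $\kappa\rho(n)$ links. Then $A+\omega\Delta K\Delta^{-1}$ is Hurwitz for large $\omega$.

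In a forest, use the forcing paths. They are induced, and contracting them leaves a forest. Their heights can therefore be shifted to agree across every edge between two paths. In the grid, use the rows, with the column number as height. Here $Z=\sqrt n$ by \cite{AIM}.
\end{proof}

These results count links only. The constants are large, and the gains come from successive limits with no bound on their size. The upper bounds apply in particular to almost all realizations, but the lower bound uses the requirement that the pattern serve every realization.

\section{Conclusion}\label{sec:conc}
We studied sparsest feedback selection with constant gains, for self-damped structured systems with dedicated inputs and outputs. On every digraph, the least number of links that stabilizes all realizations is at least $Z$ and at most $\min\{Z^2,\sqrt{nZ}\}\,n^{o(1)}$. On forests and square grids it is $Zn^{o(1)}$. We do not know whether $Zn^{o(1)}$ links suffice on every digraph, nor where the optimum for a chain lies between $\log n$ and $2^{O(\sqrt{\log n})}$.

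\end{document}
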